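# SOLUTION OF LINEAR COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES BY CONIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a proper cone $K$ in $R^n$ with dual cone $K^*$, the conic linear complementarity problem asks for a $z$ with
$$Mz+q\in K^*,\quad z\in K,\quad z^T(Mz+q)=0 .$$
Mangasarian's conditions for solving this problem by one linear program, when $K$ is the nonnegative orthant, are extended here to all symmetric cones. The extension applies when $M$ is a quadratic representation plus one rank-one term of a prescribed kind for each irreducible factor of $K$. On the orthant every matrix has this form. We also prove a converse: if one conic linear program with a fixed objective solves the problem for every $q$ in $R^n$, then $M$ has this form and satisfies the extended conditions. For the real semidefinite cone, the maps with this property are exactly $z\mapsto aza+\operatorname{tr}(az)\,b$, where $a$ is positive definite and the negative eigenvalues of $a^{-1}b$ sum to more than $-1$. Among smooth, strictly convex cones of dimension at least three, only the ellipsoidal ones admit any matrix with this property.

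## 1. INTRODUCTION

Let $K\subset R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual. For a real $n\times n$ matrix $M$ and a vector $q$ we seek a $z$ satisfying

$$Mz+q\in K^*,\quad z\in K,\quad z^T(Mz+q)=0. \tag{1}$$

The orthant gives the classical linear complementarity problem. Products of second-order and semidefinite cones give the optimality conditions of conic quadratic programs. Our question is when (1) can be replaced by the single conic linear program

$$\text{minimize } p^Tz\quad\text{subject to } Mz+q\in K^*,\ z\in K. \tag{2}$$

For the orthant, Mangasarian [14,15] gave conditions in terms of Z-matrices, and in [16] he simplified those in which $p$ may depend on $q$. The matrices covered by Theorem 2 of [15], where $p$ is independent of $q$, are now called hidden Z-matrices. Cottle and Pang [4] explained these results by least elements. Klaus [13, Theorem 3.12] characterized hidden Z-matrices by the dual feasible set. For P-matrices, the corresponding characterization by $n$-step vectors is due to Pang and Chandrasekaran [18] and to Morris and Lawrence [17].

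The least-element theory carries over to vector lattices [3,5], but the semidefinite order is not a lattice. Even for $M=I$ the feasible set has no least element when $q$ is indefinite [12]. Work on such cones has developed analogues of the P- and Z-properties and their consequences for existence and uniqueness [10,11]. We know of no extension of Mangasarian's theorems to these cones.

Section 2 provides one for all symmetric cones. Theorem 1 treats a given $q$ and Theorem 2 treats all feasible $q$. Both assume a structural condition on $M$ and $p$ that is vacuous on the orthant, so they contain Theorems 1 and 2 of [15]. The orthant class itself is not enlarged; what is new concerns nonpolyhedral cones.

Section 3 studies the vectors $p$ for which (2) solves (1) for every $q\in R^n$. Theorem 3 characterizes them for an arbitrary proper cone. Theorem 4, the main result, shows that on a symmetric cone they arise only in the way described in Section 2. We then make the answer explicit for irreducible cones, rule out smooth strictly convex cones that are not ellipsoidal, and collect the solvable cases in a table.

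## 2. SOLUTION OF SYMMETRIC CONE COMPLEMENTARITY PROBLEMS BY CONIC LINEAR PROGRAMMING

In this section $K$ is a symmetric cone. Thus $R^n$ is a Euclidean Jordan algebra $V$ with unit $e$, coordinates are chosen so that $x^Ty=\operatorname{tr}(x\circ y)$, and $K=K^*$ is the cone of squares. For $x\in V$ we write $x\ge0$ if $x\in K$, and $x>0$ if $x\in\operatorname{int}K$. The algebra is an orthogonal sum $V_1\oplus\dots\oplus V_m$ of simple ideals, and $x_i$ denotes the component of $x$ in $V_i$. We use the following facts from [8, Chapters III and IV].

* Every $x$ is a real combination of the members of a Jordan frame, which is a family of orthogonal primitive idempotents with sum $e$. The coefficients are the eigenvalues of $x$, and $\operatorname{tr}x$ is their sum. Separating them by sign gives $x=x^+-x^-$, with $x^\pm\ge0$ orthogonal and continuous in $x$.
* An idempotent $f$ gives an orthogonal decomposition $V=V(f,1)\oplus V(f,\frac12)\oplus V(f,0)$. Here $V(f,1)$ is a subalgebra, equal to $Rf$ if $f$ is primitive, and $V(f,0)=V(e-f,1)$. The cone $K(f)=K\cap V(f,1)$ is self-dual in $V(f,1)$. The elements of $K$ orthogonal to a relative interior point of $K(f)$, such as $f$, form $K(e-f)$.
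* For $a>0$ the quadratic representation $P(a)$ is symmetric positive definite and maps each $K\cap V_i$ onto itself. Also $P(a^t)=P(a)^t$ and $P(a^{-1/2})a_i=e_i$. For real symmetric matrices, $P(a)z=aza$.

The $j$th column of an $n\times m$ matrix $X$ is written $X^j$, and inequalities between such matrices are read column by column. Inequalities in $R^m$ are componentwise. We write $X\in\mathcal Z$ if $X^j_i\le0$ whenever $i\ne j$. On the orthant $m=n$, and $\mathcal Z$ is the set of Z-matrices.

The dual of (2) is

$$\text{maximize } -q^Ts\quad\text{subject to } r+M^Ts=p,\ r\in K^*,\ s\in K. \tag{3}$$

We use conic duality in its usual form [2]: a strictly feasible program that is bounded below has a solvable dual with the same value. For the orthant, feasibility is enough.

Our structural condition is

$$M=P(a)+BA^T,\qquad p=A\pi,\qquad A=[a_1\ \cdots\ a_m], \tag{4}$$

where $a>0$, the $n\times m$ matrix $B$ is arbitrary, and $\pi\in R^m$. On the orthant every $M$ and $p$ satisfy (4), with $a=e$ and $B=M-I$.

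Least elements will be replaced by elements of least trace, through the following well-known property of $y^-$.

**Lemma 1.** Let $y\in V_i$ and $t\in R$. The set $\{x\in V_i\mid x\ge0,\ x+y\ge0,\ \operatorname{tr}x=t\}$ is nonempty if and only if $t\ge\operatorname{tr}y^-$. When equality holds, its only element is $y^-$.

*Proof:* Let $f$ be the sum of the frame elements at which $y$ has negative eigenvalues. For $x$ in the set,
$$\operatorname{tr}x=x^T(e_i-f)+(x+y)^Tf+\operatorname{tr}y^-\ge\operatorname{tr}y^- .$$
Equality forces $x\in V(f,1)$ and $x+y\in V(f,0)$, and comparing components in $V(f,1)$ gives $x=y^-$. If $t\ge\operatorname{tr}y^-$, the set contains $y^-+\varepsilon e_i$ for a suitable $\varepsilon\ge0$. □

**Theorem 1.** Let $M$ and $p$ satisfy (4), and suppose that (2) is feasible. Consider the following conditions on $n\times m$ matrices $Z_1,Z_2,X$ and vectors $c\in R^m$ and $r,s\in V$:

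$$\begin{gathered}MZ_1=Z_2+qc^T,\qquad M^TX\le pc^T,\qquad p^TZ_1>q^TX,\\ X\ge0,\quad c\ge0,\quad Z_1,Z_2\in\mathcal Z,\end{gathered} \tag{5}$$

$$p=r+M^Ts,\quad r\ge0,\quad s\ge0. \tag{6}$$

(a) If (5) and (6) can be satisfied, then (2) has a solution, and every solution of (2) solves (1).

(b) Suppose in addition that (2) is strictly feasible or that $K$ is the orthant. Then (5) and (6) can be satisfied if and only if (3) has a solution and every solution of (3) satisfies $r+P(a)s>0$.

*Proof:* Let $G=P(a^{-1/2})$. Replace $M$ by $GMG$, multiply $q,p,B,Z_2,r$ by $G$, and multiply $z,Z_1,X,s$ by $G^{-1}$. This preserves the hypotheses and conclusions, so we may assume that $a=e$.

(a) By (6) the infimum $v$ of (2) is finite. We first show that for each $j$ there is a $z^j$ with

$$z^j_i\ge0,\quad (Mz^j+q)_i\ge0\quad(i\ne j),\qquad p^Tz^j<v. \tag{7}$$

Put $\delta=1/(1+c_j)$ and $\gamma=p^TZ_1^j-q^TX^j>0$. Choose a feasible $z$ with $p^Tz<v+\delta\gamma$, and set $z^j=(1-\delta c_j)z-\delta Z_1^j$. Then
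$$Mz^j+q=(1-\delta c_j)(Mz+q)-\delta Z_2^j ,$$
which gives the cone conditions in (7). Moreover $c_jp^Tz\ge (X^j)^TMz\ge-q^TX^j$, so that $p^Tz^j\le p^Tz-\delta\gamma<v$.

Next we pass to the traces $\tau=A^Tz\in R^m$. With $y(\tau)=q+B\tau$ we have $Mz+q=z+y(\tau)$ and $p^Tz=\pi^T\tau$. Define the closed sets
$$C_i=\{\tau\mid \tau_i\ge\operatorname{tr}\,y_i(\tau)^-\},\qquad C=\bigcap_i C_i .$$
By Lemma 1, $C_i$ is the image under $A^T$ of $\{z\mid z_i\ge0,\ (Mz+q)_i\ge0\}$, so it is convex. By the same lemma, $C$ is the image of the feasible set of (2). The point $\tau^j=A^Tz^j$ lies in $C_i$ for all $i\ne j$ and satisfies $\pi^T\tau^j<v$. In particular $\pi\ne0$.

Suppose that $\pi^T\tau$ does not attain its infimum on $C$. Then $C$ has a recession direction $d\ne0$ with $\pi^Td=0$, and hence $m\ge2$. Choose $v'$ with $\max_j\pi^T\tau^j<v'<v$, and let $H=\{\tau\mid\pi^T\tau=v'\}$. The segment from $\tau^j$ to a point of $C$ crosses $H$, so any $m-1$ of the sets $C_i\cap H$ have a common point.

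Project these sets along $d$ into an affine space of dimension $m-2$. By Helly's theorem all $m$ projections meet. Thus some line in $H$ with direction $d$ meets every $C_i$. Since $d$ is a recession direction of each $C_i$, points far enough along this line belong to $C$. This contradicts $v'<v$, so (2) has a solution.

Let $z$ be any solution and $\tau=A^Tz$. If $\tau_j>\operatorname{tr}y_j(\tau)^-$ for some $j$, a short step from $\tau$ toward $\tau^j$ stays in $C$ and lowers the objective. Therefore equality holds for every $j$. Lemma 1 now gives $z=y(\tau)^-$ and $Mz+q=y(\tau)^+$, so $z$ solves (1).

(b) If $(r,s)$ is feasible for (3), then $r_j+s_j=(\pi_j-s^TB^j)e_j$. Hence $r+s>0$ if and only if there is no $j$ with $r_j=s_j=0$.

Assume (5) and (6). By duality (3) has a solution, and its value is $v$. If a solution had $r_j=s_j=0$, then
$$p^Tz^j=r^Tz^j+s^T(Mz^j+q)-q^Ts\ge v,$$
contrary to (7).

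Conversely, suppose that (3) has a solution $(r,s)$ and that all its solutions satisfy $r+s>0$. Then (6) holds and $v=-q^Ts$. Delete from (2) the two constraints in $V_j$. If the value remained $v$, duality for the relaxed program would produce a solution of (3) with zero components in $V_j$. So there is a $z^j$ satisfying (7). The choices
$$Z_1^j=-z^j,\quad Z_2^j=-(Mz^j+q),\quad X^j=s,\quad c_j=1$$
satisfy (5). □

For an objective that does not depend on $q$, the conditions take a simpler form.

**Theorem 2.** Let $M$ and $p$ satisfy (4). The following are equivalent.

(a) For every $q$ for which (2) is feasible, (2) has a solution and each of its solutions solves (1).

(b) Condition (6) can be satisfied, and there are $Z_1,Z_2$ with

$$MZ_1=Z_2,\quad p^TZ_1>0,\quad Z_1,Z_2\in\mathcal Z. \tag{8}$$

*Proof:* That (b) implies (a) is Theorem 1(a) with $X=0$ and $c=0$.

Assume (a). For $q=e-Me$ the program is strictly feasible, so duality gives (6). For $q=e_j-Me_j$ the point $e_j$ is feasible but does not solve (1). Hence some feasible $z$ has $p^Tz<p^Te_j$. Take $Z_1^j=e_j-z$ and $Z_2^j=MZ_1^j=e_j-(Mz+q)$. These columns satisfy (8). □

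## 3. CHARACTERIZATION OF THE COMPLEMENTARITY PROBLEMS SOLVABLE BY ONE CONIC LINEAR PROGRAM

We call $p$ *universal* for $M$ if, for every $q\in R^n$, the program (2) has a solution and each of its solutions solves (1). Our aim is to show that on a symmetric cone this property implies (4). The first step is valid for any proper cone. It uses the following consequence of Borsuk's theorem, familiar from the proof of invariance of domain [6]. Let $\Omega$ be the closed unit ball of $R^n$.

**Lemma 2.** Let $g:\Omega\to R^n$ be continuous, with $g(u)\ne g(-tu)$ whenever $\|u\|=1$ and $0\le t\le1$. Then $g(\Omega)$ contains the open ball with center $g(0)$ and radius $\min_{\|u\|=1}\|g(u)-g(0)\|$.

*Proof:* The homotopy $g(u)-g(-tu)$ has no zero on the unit sphere and joins $g-g(0)$ to an odd map. By Borsuk's theorem, $g$ has odd degree at $g(0)$. The degree is constant on the stated ball, since that ball misses the image of the sphere. □

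Let $D$ be the feasible set of (3). A pair $(z,w)\in K\times K^*$ is *complementary* if $z^Tw=0$. A member $(r,s)$ of $D$ *supports* $(z,w)$ if $r^Tz=s^Tw=0$, and it is *forcing* if all pairs that it supports are complementary. If $z$ is feasible for (2), $w=Mz+q$ and $(r,s)\in D$, then

$$p^Tz+q^Ts=r^Tz+s^Tw\ge0. \tag{9}$$

**Theorem 3.** Let $K$ be any proper cone. Then $p$ is universal for $M$ if and only if every complementary pair is supported by a forcing member of $D$. In that case $p\in\operatorname{int}K^*$, and (1) and (2) have the same solutions for every $q$.

*Proof:* Let $u^+$ be the projection of $u$ on $K$, and put $u^-=u^+-u$. By Moreau's decomposition, $u\mapsto(u^+,u^-)$ is a bijection from $R^n$ onto the complementary pairs. Solutions of (1) therefore correspond to solutions of $\Phi(u)=q$, where
$$\Phi(u)=u^--Mu^+ .$$
This map is positively homogeneous and has Lipschitz constant $\ell=1+\|M\|$. Define the convex sets
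$$U(q)=\{z-(Mz+q)\mid z\text{ solves }(2)\}.$$

*Necessity.* Let $p$ be universal. Feasibility for some $q\in-\operatorname{int}K^*$, followed by a small perturbation, gives a $d\in\operatorname{int}K$ with $Md\in\operatorname{int}K^*$. So (2) is strictly feasible for every $q$. The set $D$ is compact, because $r^Td+s^TMd=p^Td$ on $D$. By duality and (9), a feasible $z$ solves (2) exactly when $(z,Mz+q)$ is supported by a member of $D$.

In particular, any supported pair $(z,w)$ gives a solution of (2) for $q=w-Mz$, and so it is complementary. Thus every member of $D$ is forcing. It remains to prove that every $u\in R^n$ lies in some $U(q)$.

The sets $U(q)$ are nonempty, $\Phi=q$ on $U(q)$, and $U(tq)=tU(q)$ for $t>0$. The graph of $U$ is closed because $D$ is compact.

We claim that $U(0)=\{0\}$. The value of (2) for $q=0$ is zero. If $z^0\ne0$ were a solution, we could add any positive multiple of $z^0$ to a solution for any $q$ and obtain another solution. Every fiber of $\Phi$ would then be uncountable. But by the area formula [7], almost every fiber of a Lipschitz map from $R^n$ to $R^n$ is at most countable. This proves the claim.

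Closedness and homogeneity now give a $\kappa$ with $\|u\|\le\kappa\|q\|$ for all $u\in U(q)$. Hence $U$ is upper semicontinuous and $U(\Omega)$ is compact.

By Cellina's theorem [1, Section 1.12], an upper semicontinuous map on $\Omega$ with nonempty convex values has, for each $\varepsilon>0$, a continuous approximation $g$ whose graph lies within $\varepsilon$ of its own. Applying this to $U$, we get
$$\|\Phi(g(q))-q\|\le(\ell+1)\varepsilon\quad(q\in\Omega),\qquad\|g(0)\|\le(\kappa+1)\varepsilon .$$
If $(\ell+1)\varepsilon\le\frac14$, it follows that $\|g(q)-g(-tq)\|\ge1/(2\ell)$ for $\|q\|=1$ and $0\le t\le1$. By Lemma 2, any fixed $u$ with $\|u\|<1/(2\ell)$ belongs to $g(\Omega)$ for all small $\varepsilon$. It is therefore within $\varepsilon$ of $U(\Omega)$ for all small $\varepsilon$, and so $u\in U(\Omega)$. Homogeneity extends the conclusion to all $u\in R^n$.

*Sufficiency.* Let $w\in\operatorname{int}K^*$. A member of $D$ supporting $(0,w)$ must be $(p,0)$. Since it is forcing, $z\in K$ and $p^Tz=0$ imply $z^Tw=0$, that is, $z=0$. Thus $p\in\operatorname{int}K^*$.

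Suppose that $\Phi(u)=q$, and let the forcing pair $(r,s)$ support $(u^+,u^-)$. By (9), $u^+$ solves (2) and $(r,s)$ supports every solution of (2). So whenever (1) is solvable, (1) and (2) have the same solutions, and $\Phi^{-1}(q)=U(q)$ is convex. Since $p\in\operatorname{int}K^*$, we have $\Phi^{-1}(0)=\{0\}$.

If $\Phi(u)=\Phi(-tu)$ with $\|u\|=1$ and $0\le t\le1$, convexity puts $0$ in the same fiber as $u$, which is impossible. By Lemma 2 and homogeneity, $\Phi$ is onto. Hence (1) is solvable for every $q$, and $p$ is universal. □

We return to symmetric cones and recall a further fact from [8, Chapter IV]. A Jordan frame $f^1,\dots,f^\rho$ of a simple algebra gives an orthogonal decomposition into the lines $Rf^k$ and nonzero spaces $V_{kl}=V_{lk}$, $k\ne l$. For $h=f^1+f^2$ we have
$$V(f^k,\tfrac12)=\bigoplus_{l\ne k}V_{kl},\qquad V(h,1)=Rh\oplus E_h,\qquad V(h,\tfrac12)=\bigoplus_{l\ge3}(V_{1l}\oplus V_{2l}),$$
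where $E_h=R(f^1-f^2)\oplus V_{12}$ is the orthogonal complement of $h$ in $V(h,1)$. Note that $\dim E_h\ge2$. The primitive idempotents of $V(h,1)$ are the elements $(h+u)/2$ with $u\in E_h$ and $u^Tu=2$.

Let $\Pi_h$ be the orthogonal projection on $E_h$. We say that $y$ *commutes* with an idempotent $f$ if $y$ has no component in $V(f,\frac12)$. Using a frame that contains $(h+u)/2$ and $(h-u)/2$, we see that

$$\text{if } y \text{ commutes with } (h+u)/2, \text{ then } \Pi_hy\in Ru. \tag{10}$$

**Lemma 3.** Let $f$ be an idempotent of a simple algebra. If $y$ commutes with all primitive idempotents of $V(f,1)$, then the component of $y$ in $V(f,1)$ is a multiple of $f$.

*Proof:* Write that component as $\sum_k\eta_kf^k$, with orthogonal primitive idempotents $f^k$ summing to $f$. For $h=f^k+f^l$, $k\ne l$, we have $\Pi_hy=\frac12(\eta_k-\eta_l)(f^k-f^l)$. By (10) this vector is a multiple of every nonzero $u\in E_h$. Since $\dim E_h\ge2$, it is zero, and $\eta_k=\eta_l$. □

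**Theorem 4.** Let $K$ be a symmetric cone. The following are equivalent.

(a) The vector $p$ is universal for $M$.

(b) For every idempotent $f$ we can write $p=r+M^Ts$, with $r$ in the relative interior of $K(e-f)$ and $s$ in the relative interior of $K(f)$.

(c) $M$ and $p$ satisfy (4) with $\pi>0$, condition (8) can be satisfied, and $Md>0$ for some $d\ge0$.

*Proof:* *(c) implies (a).* Every $q$ is feasible, and (6) holds with $s=0$. Apply Theorem 2.

*(b) implies (a).* The pair $(r,s)$ in (b) supports exactly the pairs in $K(f)\times K(e-f)$, so it is forcing. Every complementary pair $(z,w)$ lies in such a product: take for $f$ the sum of the frame elements at which $z$ has positive eigenvalues. Apply Theorem 3.

*(a) implies (b).* By Theorem 3, a forcing $(r,s)$ supports $(f,e-f)$. Thus $r\in K(e-f)$ and $s\in K(f)$. If $r$ were not a relative interior point, some nonzero $z\in K(e-f)$ would be orthogonal to $r$. Then $(r,s)$ would support $(z,e-f)$, which is not complementary. The argument for $s$ is the same.

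*(a) implies (c).* Feasibility for $q=-e$ gives $d$. Once (4) is established, Theorem 2 gives (8). By Theorem 3, $p>0$. With $G=P(p^{-1/2})$, the vector $Gp=e$ is universal for $GMG$. So (b) holds for $e$ and $GMG$. Put $T=(GMG)^T$. We shall prove that for each $i$ there is a $\lambda_i>0$ such that

$$(Tx)_i-\lambda_ix_i\in Re_i\quad\text{for all }x\in V. \tag{11}$$

This is trivial if $V_i$ has rank one. Let its rank be at least two, and define $S:V_i\to V_i$ by $Sx=(Tx)_i$.

*Step 1: primitive idempotents.* Let $f\in V_i$ be primitive. By (b) there is a $t>0$ such that $e-tTf$ lies in the relative interior of $K(e-f)$. Hence $Sf$ commutes with $f$, and $tf^TSf=1$. Also $t(f')^TSf<1$ for every primitive $f'\in V_i$ orthogonal to $f$. In particular

$$(f-f')^TSf>0. \tag{12}$$

*Step 2: idempotents of rank two.* Let $f^1,f^2\in V_i$ be orthogonal primitive idempotents and $h=f^1+f^2$. By Step 1 and (10), both $\Pi_hS(h+u)$ and $\Pi_hS(h-u)$ are multiples of $u$, for every $u\in E_h$ with $u^Tu=2$. So $\Pi_hSh$ and $\Pi_hSu$ are multiples of $u$. As $\dim E_h\ge2$, we obtain $\Pi_hSh=0$, and $\Pi_hS$ is a scalar $\lambda_h$ on $E_h$. That is,
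$$\Pi_hSx=\lambda_h\Pi_hx\qquad(x\in V(h,1)).$$
Taking $x=f^1$ and using (12) gives $\lambda_h=(f^1-f^2)^TSf^1>0$.

Now apply (b) to $h$. There is an $s$ in the relative interior of $K(h)$ with $e_i-Ss\in V(h,0)$. Then $\lambda_h\Pi_hs=\Pi_hSs=0$, so $s$ is a positive multiple of $h$. Consequently $Sh$ commutes with $h$.

*Step 3: the form of $S$.* Complete $f^1,f^2$ to a Jordan frame of $V_i$. For $l\ge3$, neither $Sh$ nor $Sf^2$ has a component in $V_{2l}$, so neither does $Sf^1=Sh-Sf^2$. By Step 1, $Sf^1$ has no component in $V_{12}$. Thus $Sf^1$ commutes with $f^2$.

Here $f^2$ was any primitive idempotent of $V_i$ orthogonal to $f^1$. Step 1 and Lemma 3, applied to $e_i-f^1$, show that $Sf^1=\mu f^1+\nu(e_i-f^1)$ for some $\mu$ and $\nu$. By Step 2, $\mu-\nu=\lambda_h$. Hence $Sf^1-\lambda_hf^1\in Re_i$, and by symmetry $Sf^2-\lambda_hf^2\in Re_i$.

A primitive idempotent $f$ is not a multiple of $e_i$, so the number $\lambda$ with $Sf-\lambda f\in Re_i$ is determined by $f$. We have shown that this number is positive and is the same for all members of a frame. By spectral decomposition, each $x\in V_i$ satisfies $Sx-\lambda x\in Re_i$ for some $\lambda>0$. So $S$ induces a linear map of $V_i/Re_i$ for which every nonzero vector is an eigenvector with positive eigenvalue. Such a map is a positive scalar $\lambda_i$. This proves (11) for $x\in V_i$.

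*Step 4: the other ideals.* Fix a primitive $f'\in V_j$ with $j\ne i$. For any primitive $f\in V_i$ we have $V(f+f',1)=Rf\oplus Rf'$. So (b) gives $t,t'>0$ with
$$e_i-tSf-t'(Tf')_i\in V(f,0).$$
Both $e_i$ and $Sf$ commute with $f$, and therefore so does $(Tf')_i$. Lemma 3 yields $(Tf')_i\in Re_i$. The primitive idempotents of $V_j$ span $V_j$, so (11) is proved.

By (11) there are vectors $b^i\in V$ with $(Tx)_i=\lambda_ix_i+(x^Tb^i)e_i$. Transposing, and using $G^{-2}=P(p)$ and $G^{-1}e_i=p_i$, we find
$$Mz=\sum_i\lambda_iP(p)z_i+\sum_i(p_i^Tz)\,G^{-1}b^i .$$
This is (4), with $a_i=\sqrt{\lambda_i}\,p_i$ and $\pi_i=1/\sqrt{\lambda_i}$. □

For an irreducible cone the conditions can be written out completely.

**Theorem 5.** Let $K$ be a symmetric cone with $m=1$. Then $p$ is universal for $M$ if and only if $p$ is a positive multiple of some $a>0$ for which
$$M=P(a)+ba^T,\qquad\operatorname{tr}\big(P(a^{-1/2})b\big)^-<1$$
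holds with some $b\in V$. In particular:

(a) On real symmetric matrices, the maps having a universal vector are the maps $z\mapsto aza+\operatorname{tr}(az)b$ with $a$ positive definite and with the negative eigenvalues of $a^{-1}b$ summing to more than $-1$.

(b) On the second-order cone of dimension $n\ge3$, in its usual coordinates and with $J=\operatorname{diag}(1,-1,\dots,-1)$, the vector $p$ is universal exactly when $p>0$ and $M=bp^T-\lambda J$ for some $b>0$ and $0<\lambda<b^TJp$.

*Proof:* When $m=1$ and $\pi>0$, condition (8) holds with $Z_1=a$. By Theorem 4 we need only decide when $Md>0$ for some $d\ge0$. As in Theorem 1 we may take $a=e$, and we may scale $d$ to have trace one, so that $Md=d+b$.

If $\operatorname{tr}b^-<1$, take $d=b^-+\varepsilon e$ with the $\varepsilon>0$ that makes the trace one. If $\operatorname{tr}b^-\ge1$, Lemma 1 leaves at most the candidate $d=b^-\ne0$, and then $Md=b^+$ is not interior. This proves the general statement. Part (a) follows because $a^{-1/2}ba^{-1/2}$ is similar to $a^{-1}b$.

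For (b) we have $P(a)=2aa^T-(a^TJa)J$. So (4) with $\pi>0$ says that $p>0$ and $M=bp^T-\lambda J$, with $\lambda>0$ and a new vector $b$. We check Theorem 4(b) for such an $M$. It holds for $f=0$.

For primitive $f$, the cones $K(f)$ and $K(e-f)$ are spanned by a boundary vector $z\ne0$ and by $Jz$. The condition asks for $t,t'>0$ with $(1-tb^Tz)p=(t'-t\lambda)Jz$. Since $p$ and $Jz$ are independent, this means $b^Tz>0$. It holds for all such $z$ exactly when $b>0$.

For $f=e$ the condition asks for $s>0$ with $\lambda Js=(b^Ts-1)p$. This means $s=tJp$ with $t>0$ and $t(b^TJp-\lambda)=1$. □

Theorem 3 also shows that some cones admit no universal vector for any matrix. Call $K$ *smooth and strictly convex* if, for each nonzero boundary point $z$ of $K$, the cone $K^*\cap z^\perp$ is a single ray $R_+w$ and $K\cap w^\perp=R_+z$.

**Theorem 6.** Let $K$ be a smooth and strictly convex proper cone in $R^n$, $n\ge3$. Some matrix has a universal vector if and only if $K$ is ellipsoidal, that is, a linear image of the second-order cone.

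*Proof:* An invertible substitution $z=Gz'$, with $M$, $q$, $p$ replaced by $G^TMG$, $G^Tq$, $G^Tp$, preserves (1) and (2). So Theorem 5 gives examples on every ellipsoidal cone.

Conversely, let $p$ be universal for $M$. Since $p\in\operatorname{int}K^*$, the section $C=\{z\in K\mid p^Tz=1\}$ is compact. Let $z$ be a relative boundary point of $C$, let $w$ span $K^*\cap z^\perp$, and let a forcing $(r,s)$ support $(z,w)$. Then $r=\alpha w$ and $s=\beta z$ with $\alpha,\beta\ge0$. If $\alpha$ or $\beta$ were zero, $(r,s)$ would support a pair that is not complementary. So both are positive.

Project the equation $p=\alpha w+\beta M^Tz$ on $p^\perp$. It shows that the projection $F(z)$ of $M^Tz$ is a nonzero outer normal to $C$ at $z$. By Brouwer's theorem, the map sending $z$ to the point of $C$ nearest to $z-F(z)$ has a fixed point $z^0$. This point cannot be on the boundary, so $F(z^0)=0$. Write $F(z^0+y)=Ny$ with $N$ linear on $p^\perp$. Since $Ny$ is an outer normal at each boundary point $z^0+y$, we have $y^TNy>0$ for all $y\ne0$.

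Take any plane through $z^0$ in the affine hull of $C$. Write the boundary of its section of $C$ in polar form as $y=\rho(\theta)u(\theta)$, where $u$ runs over the unit circle. Smoothness makes $\rho$ continuously differentiable. Put $Q=u^TNu$. The number $\omega=\dot u^TNu-u^TN\dot u$ does not depend on $\theta$, and the relation $\dot y^TNy=0$ becomes
$$\frac{d}{d\theta}\log(\rho^2Q)=-\frac{\omega}{Q}.$$
Integration over one period gives $\omega=0$. Hence $y^TNy=\rho^2Q$ is constant on the curve. Any two boundary points of $C$ lie on such a curve, so $C$ is an ellipsoid. □

For example, no matrix has a universal vector on the cone $\{(t,x)\mid t\ge\|x\|_k\}$ when $n\ge3$, $1<k<\infty$ and $k\ne2$.

Our last theorem gives two realizations of Theorem 2 on arbitrary symmetric cones. They are the counterparts of Z-matrices and of the diagonally dominant matrices in [15, Theorem 6].

**Theorem 7.** Let $M=P(a)+BA^T$ as in (4). In each case below, whenever (2) is feasible it has a solution, and each of its solutions solves (1).

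(a) $B\in\mathcal Z$, and $p=A\pi$ with any $\pi>0$. For $m=1$ this places no restriction on $B$.

(b) With $\beta^\pm_{ij}=\operatorname{tr}\big(P(a^{-1/2})B^i\big)_j^\pm$, some $\omega>0$ in $R^m$ satisfies
$$(1-\beta^-_{ii})\,\omega_i>\sum_{j\ne i}(\beta^+_{ij}+\beta^-_{ij})\,\omega_j,\qquad i=1,\dots,m, \tag{13}$$
and $p=A\pi$ with $\pi=(I-\beta^-)\omega$. In this case $p$ is universal.

*Proof:* In both cases $\pi>0$, so (6) holds with $s=0$, and it suffices to verify (8). In case (a) take $Z_1=A$.

In case (b) we may assume that $a=e$. The Z-matrix $I-\beta^-$ maps $\omega>0$ to $\pi>0$, so it and its principal submatrices have nonnegative inverses [9]. Fix $i$. There are numbers $\sigma_j\ge0$, $j\ne i$, with
$$\sigma_j=\beta^+_{ij}+\sum_{k\ne i}\sigma_k\beta^-_{kj}.$$
Let $y_i\in V_i$ have trace one, and for $j\ne i$ put
$$y_j=-(B^i_j)^+-\sum_{k\ne i}\sigma_k(B^k_j)^-\le0 .$$
Then $\operatorname{tr}y_j=-\sigma_j$, and hence
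$$(My)_j=-(B^i_j)^--\sum_{k\ne i}\sigma_k(B^k_j)^+\le0\qquad(j\ne i).$$
Also, by (13),
$$\sum_{j\ne i}\sigma_j\pi_j\le\sum_{k\ne i}\omega_k\Big(\sigma_k-\sum_{j\ne i}\sigma_j\beta^-_{jk}\Big)=\sum_{k\ne i}\beta^+_{ik}\omega_k<\pi_i .$$
So $p^Ty>0$, and $Z_1^i=y$ satisfies (8).

Finally, choose $\tau>0$ with $\tau^T(I-\beta^-)>0$. Put $d_j=\sum_k\tau_k(B^k_j)^-+\varepsilon_je_j$, where $\varepsilon_j>0$ is chosen to make $\operatorname{tr}d_j=\tau_j$. Then $(Md)_j=\sum_k\tau_k(B^k_j)^++\varepsilon_je_j$, so $Md>0$ and every $q$ is feasible. □

Two examples mark the limits of these results.

First, the Z-transformations of [11] need not have a universal vector, even when they are positive definite. On real symmetric matrices let $Mz=az+za$, where $a$ is positive definite and has two distinct eigenvalues $\alpha_1,\alpha_2$. For a unit vector $u$, Theorem 4(b) with $f=uu^T$ requires $pu$ to be a positive multiple of $au+(u^Tau)u$. So the corresponding eigenvectors of $a$ are eigenvectors of $p$. Letting $u$ vary between them, we find that $(\alpha_1+\alpha)/(\alpha_2+\alpha)$ must be constant for $\alpha$ between $\alpha_1$ and $\alpha_2$. It is not.

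Second, Theorem 4 needs the requirement that every $q$ be covered. For $M=-I$ and $p=e$, the program (2) is feasible only for $q\ge0$, and its unique solution $z=0$ solves (1). Yet $-I-P(a)$ has rank $n$ for every $a>0$, so (4) fails whenever $m<n$. We have not classified the matrices outside (4) for which (2) solves (1) only for the feasible $q$.

The solvable cases are gathered in Table 1.

**TABLE 1. Complementarity Problems Solvable by One Conic Linear Program**

| Cone $K$ | Matrix $M$ of (1) | Conditions | Vector $p$ of (2) | Vectors $q$ covered |
|---|---|---|---|---|
| Symmetric | $P(a)+BA^T$ | $a>0$, (5), (6) | $A\pi$ | The given $q$, if feasible |
| Symmetric | $P(a)+BA^T$ | $a>0$, (6), (8) | $A\pi$ | All feasible $q$ |
| Symmetric | $P(a)+BA^T$ | $a>0$, $B\in\mathcal Z$ | $A\pi$, $\pi>0$ | All feasible $q$ |
| Symmetric | $P(a)+BA^T$ | $a>0$, $\omega>0$, (13) | $A(I-\beta^-)\omega$ | All $q$ |
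| Real semidefinite | $z\mapsto aza+\operatorname{tr}(az)b$ | $a>0$ | $a$ | All feasible $q$; all $q$ iff $\operatorname{tr}(a^{-1/2}ba^{-1/2})^-<1$ |
| Second-order, $n\ge3$ | $bp^T-\lambda J$ | $p>0$, $\lambda>0$ | $p$ | All feasible $q$; all $q$ iff $b>0$ and $\lambda<b^TJp$ |
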